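# Consistent likelihood inference from a single track in hidden Markov models with Gaussian fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) for animal movement can include a latent Gaussian field that affects behavioural switching at the animal's current location. Such models can now be fitted quickly, but it has not been known whether their likelihood recovers the parameters. The difficulty is feedback: the field steers the animal, and the animal determines where the field is sampled.

We prove that the maximiser of the exact marginal likelihood of one track is strongly consistent. If $T$ steps have touched $R_T$ mesh nodes, its error is almost surely at most $R_T^{-1/2+o(1)}$ for the field parameters and $T^{-1/2+o(1)}$ for all others. No estimator improves the exponent of $R_T$. The result holds for stationary Gaussian Markov random fields on a regular mesh in any dimension $d\ge2$, with any number of states and with periodic covariates. It requires positive analytic step densities with exponential tails that do not depend on location, and explicit smoothness and identifiability conditions. Nothing is assumed about the long-run behaviour of the track.

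We verify the conditions for the lion movement model of Fischer (2026), placed on a regular mesh and with distinguishable states. The Laplace approximation of the likelihood is not covered.

**Keywords:** Markov-switching models, Gaussian Markov random field, random walk in random environment, maximum likelihood, central polynomials

## 1 Introduction

HMMs are a standard tool for inferring behaviour from animal tracks (Langrock et al., 2012). Fischer (2026) combined them with the sparse Gaussian fields of Lindgren et al. (2011), so that switching probabilities can vary over space. A banded forward algorithm and the Laplace approximation make this model fast to fit, and the approach has since been applied to measurement error (Fischer et al., 2026). These methods approximate a marginal likelihood. For the spatial model, the evidence that this likelihood leads to the true parameters has so far come from simulation.

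Standard theory does not apply. Results for Markov-switching models (Douc et al., 2004) rely on an ergodic Markov chain underlying the data. Here, an animal that returns to a place meets the same field value, however much time has passed. Results for Gaussian fields (Mardia and Marshall, 1984; Bachoc, 2014) take the sampling locations to be independent of the field. Here, the field affects the states, the states affect the steps, and the steps determine the locations. The field along the track is therefore a biased sample.

In probabilistic terms, the track is a random walk in a random environment. Adelman and Enriquez (2004) showed how to recover the law of an i.i.d. environment from one trajectory. On the integer line there is a detailed theory for i.i.d. environments, both parametric (Comets et al., 2014, 2016; Falconnet et al., 2014) and nonparametric (Diel and Lerasle, 2018). The closest result for a dependent environment that we know is that of Andreoletti et al. (2015), for a ballistic walk on the line in a Markov environment. These arguments use either a likelihood that factorises over sites or a branching structure specific to the line. Neither is available for a correlated field in the plane, and our walk also has hidden states.

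We prove that exact likelihood inference is nevertheless consistent, and we determine the optimal exponent of convergence for the field parameters. Their effective sample size is the number of mesh nodes touched, up to a subpolynomial factor. The setting is a stationary Markov field on a regular mesh in dimension at least two, with analytic, light-tailed steps and identifiable states. The field may be arbitrarily strong, and we need no information on the recurrence, speed or scaling limit of the walk.

The proof has two main ingredients. *Central polynomials* of matrix algebras (Formanek, 1972, 1987; Razmyslov, 1973), applied to the matrices of the forward algorithm, yield statistics whose expectation does not depend on the hidden state. The sparsity of the precision matrix then allows us to cancel the sampling bias to any polynomial order. This second step combines the conditional moment identities behind Besag's (1975) pseudolikelihood with higher-order orthogonalisation, an idea developed for nuisance parameters by Mackey et al. (2018) and Bonhomme et al. (2024).

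## 2 Methods

We first describe the two model components and then state the results.

### 2.1 Hidden Markov models along a track

Let $d\ge2$ and $N\ge2$. We observe positions $r_t\in\mathbb R^d$, with headings $e_t=(r_t-r_{t-1})/|r_t-r_{t-1}|$. The hidden states $S_t$ take values in $\{1,\dots,N\}$. The positions $r_{-1}\ne r_0$ and the law of $S_0$ are known.

Given a field $u$ and the past, $S_t$ is drawn from row $S_{t-1}$ of the matrix $\Gamma^{(t)}(r_{t-1})$, whose entries are
$$
\gamma_{ij}^{(t)}(r)=\frac{\exp\eta_{ij}^{(t)}(r)}{\sum_k\exp\eta_{ik}^{(t)}(r)},\qquad
\eta_{ij}^{(t)}(r)=\beta^\top w_{ij}^{(t)}+u_{ij}(r)\quad(i\ne j),\qquad \eta_{ii}^{(t)}=0 .
$$
The covariates $w_{ij}^{(t)}$ are known and have period $p\ge1$. The field acts on a non-empty set $\mathcal E$ of pairs $(i,j)$, and $u_{ij}=0$ for all other pairs.

Given $S_t=j$, a step $Y_t\in\mathbb R^d$ is drawn from a density $f_j(\cdot\,;\lambda_j)$, and
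$$
r_t=r_{t-1}+O(e_{t-1})Y_t .
$$
Here $O(e)$ is a known orthogonal matrix, measurable in $e$. In the *correlated* case it depends on the heading, and the *pose* at time $t$ is $(r_{t-1},r_t)$. In the *uncorrelated* case $O\equiv I$, and the pose is $r_t$. We write $f_j(b\mid\mathsf p)$ for the density of the next position $b$, given the pose $\mathsf p$ and the new state $j$, at the true parameter.

### 2.2 Gaussian fields with sparse precision

Triangulate $\mathbb R^d$ with node set $\mathbb Z^d$, splitting every unit cube in the same way. With $\psi_z$ the piecewise linear basis functions, let
$$
u(r)=\sum_{z\in\mathbb Z^d}\psi_z(r)\,x_z,\qquad x_z\in\mathbb R^{\mathcal E}.
$$
The weights form a stationary Gaussian field with mean $\mu_\xi$ and covariance operator $\Sigma_\xi=Q_\xi^{-1}$. The precision is sparse: for a fixed integer $\rho\ge1$, its block $(Q_\xi)_{zw}$ vanishes unless $w-z\in\Lambda=\{-\rho,\dots,\rho\}^d$.

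The nodes touched by time $T$, their number, and the time needed to touch $n$ nodes are
$$
A_T=\{z:\psi_z(r_t)>0\text{ for some }0\le t\le T\},\qquad R_T=|A_T|,\qquad T_n=\min\{T:R_T\ge n\}.
$$

### 2.3 Inference via marginal likelihood

Write $\theta=(\omega,\xi)$, where $\omega=(\lambda,\beta)$, and let $\theta_0\in\Theta$ be the true value. The marginal likelihood is
$$
\mathcal L_T(\theta)=\int f_\omega(r_1,\dots,r_T\mid x_{A_T})\,f_\xi(x_{A_T})\,dx_{A_T}.
$$
The first factor is the HMM likelihood given by the forward algorithm. The second is the Gaussian density of the weights on $A_T$. We make the following assumptions.

1. **Field.** $\Theta$ is a compact box with non-empty interior. The mean $\mu_\xi$ and the entries of $Q_\xi$ are smooth in $\xi$. For positive constants $c,C$,
$$cI\le Q_\xi\le CI,\qquad |\mu_\xi-\mu_{\xi_0}|+\|Q_\xi-Q_{\xi_0}\|\ge c|\xi-\xi_0|.$$

2. **Steps.** For $y\ne0$, $f_j(y;\lambda_j)$ is positive and smooth in $\lambda_j$. The map $\lambda_j\mapsto f_j$ is continuously differentiable into $L^1$. Every $\lambda_j$-derivative of $\log f_j$ has moments of all orders under $f_j$, each bounded over $\Theta$. At the true parameter, $|Y_t|$ has an exponential moment in each state, and $f_j(O(e)^\top y)$ is real analytic in $(y,e)$ for $y\ne0$ and $|e|=1$.

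3. **Identifiability at $\theta_0$.**

   (a) For each $j$, let $k_j$ be either a density $f_j(\cdot\,;\lambda_j)$ with $\lambda_j\ne\lambda_{0j}$, or the derivative of $f_j$ at $\lambda_{0j}$ in a non-zero direction. For every such choice, the $2N$ functions $f_j(\cdot\,;\lambda_{0j})$, $k_j$ are linearly independent.

   (b) The cross ratios
   $$\chi_j=\frac{f_j(b'\mid\mathsf p)\,f_j(b\mid\mathsf p')}{f_j(b\mid\mathsf p)\,f_j(b'\mid\mathsf p')},\qquad j=1,\dots,N,$$
   are pairwise different functions of $(\mathsf p,\mathsf p',b,b')$. In the correlated case, $\mathsf p$ and $\mathsf p'$ are required to have the same current position.

   (c) For each $t$, $\det\Gamma^{(t)}$ at $\beta_0$ is not identically zero as a function of the value of $u$.

   (d) The linear map $\beta\mapsto\zeta(\beta)$ is injective. The entries of $\zeta(\beta)$ are $\beta^\top w_{ij}^{(t)}$ for $(i,j)\notin\mathcal E$ and $\beta^\top(w_{ij}^{(t)}-w_{ij}^{(p)})$ for $(i,j)\in\mathcal E$, where $i\ne j$ and $1\le t\le p$.

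These conditions concern the components of the model. None concerns the behaviour of the track.

### 2.4 Convergence rates

**Theorem 1 (Consistency and rates from one track).** *Suppose Assumptions 1–3 hold. For $\varepsilon>0$, let*
$$
\mathcal N_T=\bigl\{\theta\in\Theta:\ |\xi-\xi_0|\le R_T^{-1/2+\varepsilon},\ \ |\omega-\omega_0|\le T^{-1/2+\varepsilon}\bigr\}.
$$
*Almost surely under $\theta_0$, we have $R_T\to\infty$ and the following statements hold.*

*(i) For every $a>0$ and all sufficiently large $T$,*
$$
\sup_{\theta\in\Theta\setminus\mathcal N_T}\frac{\mathcal L_T(\theta)}{\mathcal L_T(\theta_0)}\le R_T^{-a}.
$$
*In particular, every maximiser of $\mathcal L_T$ eventually lies in $\mathcal N_T$.*

*(ii) For any prior density that is bounded and bounded away from zero on $\Theta$, the posterior probability of $\mathcal N_T$ tends to one.*

The field rate contains no factor depending on $T$, not even a logarithm. It therefore remains informative however slowly the track explores new ground. Its exponent cannot be improved.

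**Theorem 2 (Lower bound).** *Suppose Assumptions 1–2 hold and $\omega_0$ is known. There is $c>0$ such that, for all estimators $\tilde\xi_n$ based on the track up to $T_n$ and every box $U$ of field parameters with positive volume,*
$$
\liminf_{n\to\infty}\frac1{|U|}\int_U\Pr\nolimits_{\omega_0,\xi}\bigl(|\tilde\xi_n-\xi|\ge cn^{-1/2}\bigr)\,d\xi\ \ge\ \frac14 .
$$

For the proofs, see Appendix A.1. We bound the likelihood by constructing tests, following Le Cam (1973). The construction has three steps.

First, products of forward matrices along closed paths can be combined into a scalar multiple $\Phi(x)I$ of the identity. Such a combination has the same effect whatever the hidden state is. We show that these scalars determine the field in a fixed window.

Second, signed weights on the next $O(L)$ steps estimate $\Phi$ in a window at distance $L$, with no contribution from the field on the way there. The price is a factor $e^{CL}$ in the noise. Whenever the track enters a new cube, we place the window at distance $L$ from everything visited so far. The past then influences the window only by about $e^{-cL}$.

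Third, balancing these two effects would give only a small power of $R_T$. However, a Markov field satisfies exact moment identities at every unvisited node. Matching them to order $q$ reduces the bias to about $e^{-cqL}$ without changing the exponent $C$. Taking $L$ to be a small multiple of $\log R_T$, and then $q$ large, gives the optimal exponent.

## 3 Case studies

### 3.1 Lion movement

Fischer (2026, Section 3.2) uses $d=N=2$, gamma step lengths, wrapped Cauchy turning angles, and trigonometric effects of degree three in the hour of the day. The field acts on the transition from active to resting. On our mesh the lumped mass matrix is the identity, so
$$
Q_\xi=\tau^2(\kappa^4I+2\kappa^2G+G^2),
$$
where $G$ is the stiffness matrix. We take the intercept of the active-to-resting transition as the field mean, so that $\xi=(\mu,\tau,\kappa)$.

Let $\Theta$ be a compact box with the following properties:

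- $\tau$, $\kappa$ and the gamma shapes and rates are positive.
- The two gamma rates lie in disjoint intervals.
- The angular concentrations lie in $(0,1)$, and each angular mean lies in an interval shorter than $2\pi$.

Suppose also that the two true turning-angle distributions differ. Then both theorems apply, as we now check.

Assumption 1 holds because $I$, $G$ and $G^2$ are linearly independent. For Assumption 2, the densities are analytic away from the origin, and the derivatives of their logarithms are bounded by $C(1+|y|+|\log|y||)$.

For 3(a), use polar coordinates $(s,\varphi)$. Each function belonging to state $j$ is a finite sum of terms $g(\varphi)s^a(\log s)^ie^{-bs}$, with $b$ in the rate interval of that state. The radial factors are linearly independent for distinct $(a,i,b)$, so any linear relation holds separately within each state. Within a state, two different densities are linearly independent. So are a density and its directional derivative, since the latter is non-zero and integrates to zero.

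For 3(b), let $g$ be the log-ratio of the two turning-angle densities. If $\chi_1\equiv\chi_2$, differentiating in the old heading and the new direction gives $g''=0$. Periodicity makes $g$ constant, so the densities would coincide.

Condition 3(c) follows from $\det\Gamma=1-\gamma_{12}-\gamma_{21}$. Condition 3(d) holds because a trigonometric polynomial of degree three is determined by its 24 hourly values.

### 3.2 Directed movement

In any dimension $d\ge2$, take uncorrelated steps with law $\mathcal N(m_j,s_j^2I)$ in state $j$, where the variances lie in disjoint compact subintervals of $(0,\infty)$. Assumption 2 holds. Condition 3(a) follows as above by separating the Gaussian decay rates. Condition 3(b) holds because
$$\chi_j=\exp\{(b'-b)^\top(\mathsf p-\mathsf p')/s_j^2\}.$$
The theorems thus apply to any field and transition model satisfying 1, 3(c) and 3(d). The drifts $m_j$ may point in opposing directions, in which case the field can steer the walk into traps.

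## 4 Discussion

Under Assumptions 1–3, feedback between the field and the track does not prevent consistent likelihood inference. The accuracy of the field parameters is governed by the ground covered, and additional fixes in the same area cannot overcome the bound of Theorem 2. Sparsity of the precision matrix, usually adopted for computational reasons, also has a statistical role in the proof: it supplies the identities that remove the sampling bias.

We obtain the optimal exponent, but not exact $R_T^{-1/2}$ convergence or a limiting distribution. The tests are proof devices with large constants and are not meant for data analysis. Irregular meshes, attraction to a fixed home-range centre and measurement error lie outside the model.

Our theorems concern the exact marginal likelihood. A Laplace approximation can be biased when each latent variable is informed by few observations (Ogden, 2017). Determining which tracks allow that approximation to inherit Theorem 1 is a natural next question.

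## A Appendix

### A.1 Proofs

#### Notation

Constants $c,C>0$ may change from line to line. They may depend on the model, $\theta_0$ and $\varepsilon$, but not on $\theta$ or the sample size. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-a})$ for every $a$, and $\nu(g)=\int g\,d\nu$.

Let $\mathcal F_t$ be generated by the track up to time $t$. Stopping times refer to this filtration. Let $\mathcal G_t$ be generated by $\mathcal F_t$, the states $S_0,\dots,S_t$ and $x_{A_t}$.

By positivity of the densities, each step increases the first coordinate by at least 3 with conditional probability at least some $c_\theta>0$. Any $n$ consecutive such steps touch $n$ distinct nodes. Hence
$$
\Pr\nolimits_\theta(T_n>kn)\le(1-c_\theta^{\,n})^k, \tag{1}
$$
and $R_T\to\infty$ almost surely under every $\theta$.

Let $\nu_\xi$ be the stationary law of $x_\Lambda$. Define a vector of polynomials in $x_\Lambda$ by
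$$
v_\xi=\sum_{w\in\Lambda}(Q_\xi)_{0w}(x_w-\mu_\xi),\qquad
h_\xi=\Bigl(v_\xi,\ \bigl(v_\xi(x_w-\mu_\xi)^\top-1_{\{w=0\}}I\bigr)_{w\in\Lambda}\Bigr).
$$

#### The field along the track

**Lemma 1 (Conditional laws).** *The following hold under every $\theta\in\Theta$.*

*(a) For a finite stopping time $\sigma$, the law of $x$ given $\mathcal G_\sigma$ is the ordinary Gaussian conditional law given $x_A$, evaluated at $A=A_\sigma$.*

*(b) If $A$ consists of the first $n$ nodes touched, with ties broken lexicographically, then $\sum_{z\in A}|x_z-\mu_\xi|^2$ is at most $C$ times a chi-squared variable with $n|\mathcal E|$ degrees of freedom.*

*(c) Let $A$ be finite and at distance at least $L\ge1$ from $z+\Lambda$. The law $\nu$ of $x_{z+\Lambda}$ given $x_A$ satisfies $\nu(h_\xi)=\nu_\xi(h_\xi)=0$. Its mean and covariance differ from those of $\nu_\xi$ by at most $Ce^{-cL}(1+\max_{w\in A}|x_w|)$.*

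*(d) $|\nu_\xi(h_{\xi_0})|\ge c|\xi-\xi_0|$.*

*Proof.* (a) Given $x$, the density of the states and positions up to time $t$ depends on $x$ only through $x_{A_{t-1}}$. Bayes' formula gives the claim for fixed $t$. Now split according to the value of $\sigma$.

(b) Reveal the nodes one at a time. By the same argument, each new value has the ordinary Gaussian conditional law given its predecessors. The standardised innovations are therefore independent standard normal vectors. Their squared norms sum to $(x_A-\mu_\xi)^\top\Sigma_{AA}^{-1}(x_A-\mu_\xi)$, and $\Sigma_{AA}\le CI$.

(c) Take $z=0$. Since $Q\Sigma=I$, we have $\operatorname{Cov}(v_\xi,x_w)=1_{\{w=0\}}I$. Thus $v_\xi$ is independent of $x_A$, and conditioning changes neither its mean nor these covariances. This proves the identities.

With $B=\mathbb Z^d\setminus A$, the conditional mean of $x_B-\mu_\xi$ is $-Q_{BB}^{-1}Q_{BA}(x_A-\mu_\xi)$. In the series $Q_{BB}^{-1}=C^{-1}\sum_k(I-Q_{BB}/C)^k$, the $k$th term has range at most $k\rho$ and geometrically decreasing norm. The entries of the inverse thus decay exponentially, uniformly in $A$ (compare Demko et al., 1984). Hence the rows of $Q_{BB}^{-1}Q_{BA}$ indexed by $\Lambda$ have $\ell^1$ norm at most $Ce^{-cL}$. This bounds the change in mean. It also bounds the change in covariance, which equals the covariance of the conditional mean.

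(d) The first component of $\nu_\xi(h_{\xi_0})$ is $b=\sum_w(Q_{\xi_0})_{0w}(\mu_\xi-\mu_{\xi_0})$. The matrix $\sum_w(Q_{\xi_0})_{0w}$ is the Fourier symbol at zero, so $|b|\ge c|\mu_\xi-\mu_{\xi_0}|$. The remaining components are
$$
(Q_{\xi_0}-Q_\xi)_{0\Lambda}(\Sigma_\xi)_{\Lambda\Lambda}+\bigl(b(\mu_\xi-\mu_{\xi_0})^\top\bigr)_{w\in\Lambda}.
$$
As $(\Sigma_\xi)_{\Lambda\Lambda}\ge cI$, it follows that $\|Q_\xi-Q_{\xi_0}\|\le C|\nu_\xi(h_{\xi_0})|$. Apply Assumption 1. ∎

#### Removing the hidden state

In this part $\lambda=\lambda_0$. Let $B^*$ be the closed ball of radius $1/4$ around the node $(\rho+1,0,\dots,0)$. Choose a finite set $\mathcal P$ of at least five points, in the interiors of the simplices of $[-\rho,\rho]^d$, with the following properties.

- **(P1)** Each of these simplices contains $d+1$ affinely independent points of $\mathcal P$.
- **(P2)** There are disjoint $\mathcal P_1,\mathcal P_2\subset\mathcal P$ such that $(f_j(b\mid\mathsf p))_{j\le N,\,b\in\mathcal P_1}$ has rank $N$ for every pose with current position in $B^*$. The same holds for $\mathcal P_2$ and every pose with current position in $\mathcal P_1$.
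- **(P3)** Cross ratios formed from distinct points of $\mathcal P$ satisfy $\chi_j\ne\chi_k$ for $j\ne k$.

Such a set exists. The densities are linearly independent and analytic on a connected set, so they are linearly independent on every open subset. For each position and heading, some $N$ points therefore give rank $N$. Compactness gives $\mathcal P_1$, and then $\mathcal P_2$. Add points to obtain (P1). Both properties survive small perturbations. By 3(b), each $\chi_j-\chi_k$ is a non-zero analytic function on the space of tuples of distinct points, which is connected because $d\ge2$. Almost every perturbation thus gives (P3).

Form a directed graph whose vertices are the pairs $(s,\mathsf p)$, with a *phase* $s\in\mathbb Z/p\mathbb Z$ and a pose made of points of $\mathcal P$. Suppose $\mathsf p$ has current position $a$. Each move to $b\in\mathcal P\setminus\{a\}$ defines an edge to the resulting pose at phase $s+1$, and this edge carries the forward matrix
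$$
M=\Gamma^{(s+1)}(a)\operatorname{diag}\bigl(f_1(b\mid\mathsf p),\dots,f_N(b\mid\mathsf p)\bigr).
$$
The graph is strongly connected, because the graph of poses is strongly connected and has cycles of lengths 2 and 3. We identify a walk with the product of its edge matrices, which is an analytic function of $(x_\Lambda,\beta)$. The empty walk has matrix $I$.

Call $\Phi(x_\Lambda;\beta)$ *central* if, at every vertex, some linear combination of closed walks with constant real coefficients equals $\Phi I$ identically. Central functions form an algebra. They are polynomials in transition probabilities, so they are bounded, analytic, and Lipschitz in $\beta$ uniformly in $x_\Lambda$.

**Lemma 2 (Central functions determine the field).** *There is a central function $\Phi_0\ge0$, with $\Phi_0(\cdot\,;\beta_0)\not\equiv0$, such that all the functions*
$$
\Phi_0\,\gamma_{ij}^{(s)}(b)\quad(b\in\mathcal P)\qquad\text{and}\qquad\Phi_0\,e^{\zeta_l(\beta)}
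$$
*are central. Moreover, an absolutely continuous finite signed measure in $x_\Lambda$ that annihilates every central function at $\beta_0$ is zero.*

*Proof.* We use the following theorem of Formanek (1987). There is a multilinear polynomial $F$ in $2N^2$ non-commuting variables, alternating in the first $N^2$, whose values on real $N\times N$ matrices are multiples of $I$ and are not all zero.

By 3(c), there is $x^*$ such that all edge matrices are invertible at $(x^*,\beta_0)$. Fix a vertex $o$ of phase 0. We need two identities near this point. If $W=UMV$ is a closed walk at $o$ through the edge $M$, then
$$
M^{-1}=VW^{-1}U. \tag{2}
$$
If $v$ and $v'$ both have edges to $w$ and $w'$, the transition matrices cancel in
$$
M_{vw}^{-1}M_{vw'}M_{v'w'}^{-1}M_{v'w}=\operatorname{diag}(\chi_1,\dots,\chi_N). \tag{3}
$$
By (P3), for every $w$ we can choose $v,v',w'$ so that these constant diagonal entries are distinct.

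*Step 1: closed walks span all matrices.* Evaluated at $(x^*,\beta_0)$, the closed walks at $o$ span a matrix algebra with unit. This algebra contains the inverses of its invertible elements. By (2) and (3), it contains a diagonal matrix with distinct entries, and hence every diagonal matrix unit $E_{ii}$. Any non-empty closed walk has positive entries. Multiplying it by $E_{ii}$ and $E_{jj}$ shows that the algebra contains all matrices.

*Step 2: traces are ratios of central functions.* Let $W$ be a closed walk at $o$ through all vertices, and split it at $v$ as $W=U_vV_v$. Let $X_1,\dots,X_{2N^2}$ be linear combinations of closed walks at $o$, and define $\Phi$ by
$$
\Phi I=F(WX_1,\dots,WX_{2N^2}).
$$
Near $(x^*,\beta_0)$ we have $V_vX_iU_v=U_v^{-1}(WX_i)U_v$. Conjugation fixes scalar matrices, so
$$F(V_vX_1U_v,\dots,V_vX_{2N^2}U_v)=\Phi I.$$
By analyticity this holds everywhere. The left side is a combination of closed walks at $v$, so $\Phi$ is central. By Step 1, we can choose the $X_i$ with $\Phi(x^*;\beta_0)\ne0$.

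We now use a device of Razmyslov. Right multiplication by a matrix $X$ has trace $N\operatorname{tr}X$ on the $N^2$-dimensional space of matrices. Since $F$ is alternating in $N^2$ arguments,
$$
\sum_{i\le N^2}F(WX_1,\dots,WX_iX,\dots,WX_{2N^2})=N\operatorname{tr}(X)\,\Phi I .
$$
Thus $\operatorname{tr}(X)\Phi$ is central for every closed walk $X$ at $o$.

Let $\mathcal O$ be the ring of ratios of central functions whose denominators do not vanish at $(x^*,\beta_0)$, regarded as functions near that point. An element that is non-zero at the point is invertible in $\mathcal O$. Let $\mathcal A_{vw}$ be the $\mathcal O$-span of the walks from $v$ to $w$. Every element of $\mathcal A_{oo}$ has its trace in $\mathcal O$. By Newton's identities, its characteristic polynomial also has coefficients in $\mathcal O$.

*Step 3: transition probabilities belong to $\mathcal O$.* By Cayley–Hamilton and (2), the inverse of an edge from $v$ to $w$ lies in $\mathcal A_{wv}$. By (3), each $\mathcal A_{ww}$ contains all constant diagonal matrices. We can therefore remove the diagonal factor of an edge: its transition matrix lies in $\mathcal A_{vw}$, and the inverse of that matrix lies in $\mathcal A_{wv}$.

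It follows that $I\in\mathcal A_{ww'}$ whenever $w$ and $w'$ have a common predecessor. In the correlated case the same holds if they have a common successor, since they then share their current position. These relations connect all vertices of the same phase. Consequently, for $b\in\mathcal P$, the product
$$
\Pi=\Gamma^{(1)}(b)\cdots\Gamma^{(p)}(b)
$$
lies in $\mathcal A_{oo}$, and it still does if constant diagonal matrices are inserted anywhere.

The matrix $\Pi$ is stochastic with positive entries. Its characteristic polynomial is therefore $(t-1)g(t)$, where $g$ has coefficients in $\mathcal O$ and $g(1)\ne0$. So $g(\Pi)/g(1)=\mathbf 1\pi$ lies in $\mathcal A_{oo}$, where $\pi$ is the stationary row vector and $\mathbf 1$ is the column of ones. Hence $\pi X\mathbf 1=\operatorname{tr}(X\mathbf 1\pi)\in\mathcal O$ for every $X\in\mathcal A_{oo}$. With all matrices evaluated at $b$,
$$
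\gamma_{ij}^{(s)}(b)=
\frac{\pi\,\Gamma^{(1)}\cdots\Gamma^{(s-1)}E_{ii}\,\Gamma^{(s)}E_{jj}\,\Gamma^{(s+1)}\cdots\Gamma^{(p)}\mathbf 1}
{\pi\,\Gamma^{(1)}\cdots\Gamma^{(s-1)}E_{ii}\,\Gamma^{(s)}\cdots\Gamma^{(p)}\mathbf 1}\in\mathcal O .
$$
Each $e^{\zeta_l(\beta)}$ is a ratio of products of these positive entries, so it belongs to $\mathcal O$ as well. Let $\Phi_0$ be the square of a common denominator. The resulting identities extend to all $(x_\Lambda,\beta)$ by analyticity.

*Step 4: signed measures.* At $\beta_0$, consider the bounded continuous map sending $x_\Lambda$ to $\Phi_0$ and all the $\Phi_0\gamma_{ij}^{(s)}(b)$. By (P1), it is injective outside the Lebesgue null set $\{\Phi_0=0\}$. The image of the signed measure has compact support and all its moments vanish. So the image is zero, and by injectivity the measure is zero. ∎

**Lemma 3 (Probes).** *There is $C_0$ such that every central $\Phi$ has a constant $C_\Phi$ with the following property. Let $\ell,K\ge2$ be integers, $\sigma$ a finite stopping time, and $z$ an $\mathcal F_\sigma$-measurable node with $|z-r_\sigma|\le\ell$. Put $H=C_\Phi e^{C_0\ell}K^{C_\Phi}$. There is a statistic $W$ of the track up to time $\sigma+C_\Phi\ell$ such that $|W|\le H$ and, for every $\theta$,*
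$$
\bigl|\mathbb E_\theta(W\mid x,\mathcal G_\sigma)-\Phi(x_{z+\Lambda};\beta)\bigr|\le H\bigl(|\lambda-\lambda_0|+2^{-K}\bigr)
$$
*whenever $\max_{w\in z+\Lambda}|x_w|\le K$. We call $W$ a probe for $\Phi$ at $z$.*

*Proof.* Translate so that $z=0$, and first take $\lambda=\lambda_0$.

*Approach.* Consider a ball of radius $1/4$ whose centre is at distance between $3/4$ and $2+\sqrt d$ from the current position. The Gram matrix of the $f_j(\cdot\mid\mathsf p)$ on this ball is invertible, uniformly by compactness. So there is a weight $g$, supported on the ball and bounded by a fixed constant, with
$$\int g(b)f_j(b\mid\mathsf p)\,db=1\quad\text{for every }j.$$
Evaluated at the next position, this weight has conditional mean one whatever the state and the field.

Multiply such weights along balls centred on a lattice path of at most $C\ell$ nodes that ends with $B^*$. The product is set to zero as soon as a ball is missed. It is bounded by $e^{C\ell}$, has conditional mean one, and vanishes unless the track ends in $B^*$. This construction does not involve $\Phi$.

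*Entering the graph.* For a pose in $B^*$, (P2) and compactness give bounded coefficients $a_b$ with $\sum_{b\in\mathcal P_1}a_bf_j(b\mid\mathsf p)=1$ for every $j$. Do the same for a second step into $\mathcal P_2$. The pose and phase now form a vertex of the graph. Append the combination of closed walks at that vertex that equals $\Phi I$. Since $\Gamma\mathbf 1=\mathbf 1$, we obtain
$$
\sum_{\mathbf b}a_{\mathbf b}(\mathsf p)\,f(\mathbf b\mid i,\mathsf p,x)=\Phi(x_\Lambda;\beta)\qquad\text{for every initial state }i. \tag{4}
$$
Here $\mathbf b$ ranges over a fixed finite set of sequences in $\mathcal P$, and $f(\cdot\mid i,\mathsf p,x)$ is the conditional density of the corresponding number of future positions. The coefficients depend only on the pose and phase, and are bounded.

*Estimating the densities.* Let $P_k$ be the Legendre polynomials. The kernel $\sum_{k\le K}(k+\frac12)P_k(0)P_k(s)$ on $[-1,1]$ reproduces the value at zero of every polynomial of degree at most $K$. It is bounded by $(K+1)^2$. Rescale it to $[-\varrho/K,\varrho/K]$, where $\varrho$ is a small constant.

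Near each point of $\mathcal P$, the function $u$ is affine with gradient at most $CK$. The transition probabilities are holomorphic and bounded by $\sqrt2$ as long as the predictors have imaginary parts of modulus at most $\pi/4$. Hence each density in (4) extends to a holomorphic function on the polydisc of radius $2\varrho/K$ around $\mathbf b$, with a bound independent of $K$, $\mathsf p$ and $x$. In each coordinate, its Taylor remainder of degree $K$ at half this radius is $O(2^{-K})$.

Replace each point evaluation in (4) by the product kernel evaluated at the observed positions. Treating one coordinate at a time shows that the bias is at most $C_\Phi K^{C_\Phi}2^{-K}$. The statistic is bounded by $C_\Phi K^{C_\Phi}$. Let $W$ be its product with the approach weights.

Finally, replacing $\lambda_0$ by $\lambda$ changes the conditional law of $C_\Phi\ell$ steps by at most $CC_\Phi\ell|\lambda-\lambda_0|$ in total variation. The factor $\ell$ is absorbed by increasing $C_0$. ∎

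#### Construction of tests

Fix $\varepsilon\in(0,1/14)$ and put $\ell_n=\lceil(\log n)^{2/3}\rceil$.

**Lemma 4 (Bounds under the true parameter).** *There are $C_1,\delta>0$ such that, almost surely under $\theta_0$, the following hold for all large $n$.*

*(a) $T_{n+1}\le e^{C_1n}$, and $|r_t|\le n^4$ for $t\le T_{n+1}$.*

*(b) All transition probabilities at positions $|r|\le n^4$ are at least $n^{-\varepsilon/2}$.*

*(c) Within distance $\ell_n$ of every such position there is a node $z$ with $\Phi_0(x_{z+\Lambda};\beta_0)\ge\delta$.*

*Proof.* We use the Borel–Cantelli lemma throughout.

(a) The first claim follows from (1). Exponential tails give $|Y_t|\le\log^2t$ for large $t$. Up to time $T_{n+1}$, the track therefore connects at most $n+d+1$ nodes by hops of length $O(n^2)$. Its diameter is $O(n^3)$.

(b) Gaussian tails give $\max_{|z|\le2n^4}|x_z|\le C\sqrt{\log n}$.

(c) A ball of radius $\ell_n/2$ around a node contains at least $c\ell_n^d$ nodes with disjoint windows $z+\Lambda$. By Assumption 1, the joint density of these windows is at most $\prod_zC\exp(-c|x_{z+\Lambda}-\mu_{\xi_0}|^2)$. Since $\{\Phi_0=0\}$ is null, we can choose $\delta$ so that each factor has integral at most $1/2$ over $\{\Phi_0<\delta\}$. All windows fail with probability at most $2^{-c\ell_n^d}$, which is $O(n^{-\infty})$ because $d\ge2$. Take a union bound over the centres. ∎

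Call $m$ *admissible* for $n$ if it is a power of two with $n/(2d+2)\le m\le e^{C_1n}$.

**Lemma 5 (Testing $\omega$).** *There are a constant $C_2$ and events $B_{n,m}\in\mathcal F_m$, for admissible $m$, with the following properties. Almost surely under $\theta_0$, for all large $n$, $B_{n,m}$ occurs whenever $R_m\le n$. Moreover, $\Pr_\theta(B_{n,m})=O(m^{-\infty})$ uniformly over large $n$ and over $\theta$ with*
$$
|\omega-\omega_0|\ge s_{n,m}\,m^{-1/2},\qquad s_{n,m}=n^{3\varepsilon}(\log m)^{C_2+1}.
$$

*Proof.* *Step parameters.* For each $j$, the quotients
$$\frac{f_j(\cdot\,;\lambda_j)-f_j(\cdot\,;\lambda_{0j})}{|\lambda_j-\lambda_{0j}|}$$
and the derivatives at $\lambda_{0j}$ in unit directions form a compact subset of $L^1$. Convex combinations of one such function for each $j$ also form a compact set. By 3(a), this set is disjoint from the span of the true densities. The Hahn–Banach theorem and a finite cover give a bounded vector-valued $g$ that annihilates the true densities and satisfies
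$$
\Bigl|\sum_ja_j\int g\,f_j(\cdot\,;\lambda_j)\Bigr|\ge c\sum_ja_j|\lambda_j-\lambda_{0j}|\qquad\text{for all }a_j\ge0 .
$$
Also choose bounded $g_j$ with $\int g_jf_i(\cdot\,;\lambda_{0i})=1_{\{i=j\}}$.

Let bars denote averages over $Y_1,\dots,Y_m$, and let $a_j$ be the fraction of these steps made in state $j$. By Azuma's inequality, $\bar g$ is within $m^{-1/2}\log m$ of $\sum_ja_j\int gf_j(\cdot\,;\lambda_j)$, except with probability $O(m^{-\infty})$. The corresponding statement holds for each $\bar g_j$. Consider the conditions
$$
\max_{t\le m}|r_t|\le n^4,\qquad|\bar g|\le m^{-1/2}\log m,\qquad\min_j\bar g_j\ge n^{-\varepsilon}. \tag{5}
$$
Outside the exceptional event, (5) implies $\sum_ja_j|\lambda_j-\lambda_{0j}|\le Cm^{-1/2}\log m$. It follows that $a_j\ge\bar g_j-Cm^{-1/2}\log m\ge n^{-\varepsilon}/2$, and hence
$$
|\lambda-\lambda_0|\le Cn^\varepsilon m^{-1/2}\log m. \tag{6}
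$$

*Transition coefficients.* Apply Lemma 3 with $\ell=\ell_n$ and $K=\lceil\log^2m\rceil$. Divide the first $m$ steps into consecutive intervals of length $C\ell_n$, each long enough for the probes below. At the start of each interval, sum the probes for $\Phi_0$ over all nodes within distance $\ell_n$. Let $U_0$ be the average of these sums over the complete intervals. Define $U_l$ in the same way from $\Phi_0e^{\zeta_l(\beta)}$. Let $Z$ be the corresponding average of the sums of $\Phi_0(x_{z+\Lambda};\beta)$.

Except with probability $O(m^{-\infty})$, we have $|x_z|\le K$ for all $|z|\le2n^4$. Put $\Delta=n^\varepsilon(\log m)^{C_2}m^{-1/2}$ with $C_2$ large, and note that $e^{C_0\ell_n}=n^{o(1)}$. Apply Lemma 3 and Azuma's inequality conditionally on $x$. Outside an event of probability $O(m^{-\infty})$, the first condition in (5) implies
$$
|U_0-Z|+\max_l\bigl|U_l-e^{\zeta_l(\beta)}U_0\bigr|\le\Delta\bigl(1+\sqrt m\,|\lambda-\lambda_0|\bigr). \tag{7}
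$$
Let $B_{n,m}$ be the event that (5) holds, $U_0\ge\delta/2$, and $|U_l-e^{\zeta_l(\beta_0)}U_0|\le\Delta$ for every $l$.

Outside the exceptional events, $B_{n,m}$ implies (6). By (7) and 3(d), it also implies $|\beta-\beta_0|\le C\Delta n^\varepsilon\log m$. Together these give $|\omega-\omega_0|<s_{n,m}m^{-1/2}$ for large $n$, which proves the probability bound.

Under $\theta_0$, the exceptional probabilities are summable over $n$ and admissible $m$. If $R_m\le n$, Lemma 4(a) confines the track. Lemma 4(b) and Azuma's inequality give $a_j\ge n^{-\varepsilon/2}-m^{-1/2}\log m$, so (5) holds. Lemma 4(c) gives $Z\ge\delta$, and (7) yields the remaining conditions. ∎

**Lemma 6 (Testing $\xi$).** *There are events $B_n'\in\mathcal F_{T_n}$ that, almost surely under $\theta_0$, occur for all large $n$. They satisfy $\Pr_\theta(B_n')=O(n^{-\infty})$ uniformly over*
$$
|\omega-\omega_0|\le n^{-1/2+4\varepsilon},\qquad|\xi-\xi_0|\ge n^{-1/2+6\varepsilon}.
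$$

*Proof.* *Choice of scales.* Put $L=\lceil\varepsilon'\log n\rceil$ and $\ell=\lceil10\sqrt d\,L\rceil$, with $\varepsilon'$ so small that $e^{C_0\ell}\le n^{\varepsilon/2}$ for large $n$. Choose $c_1>0$ so that the bound in Lemma 1(c) is at most $n^{-c_1}$ for large $n$ whenever $\max_A|x_w|\le\log n$. Choose an integer $q\ge1$ with $(q+1)c_1\ge1$. These choices involve no central function.

*Choice of central functions.* Evaluate all central functions at $\beta_0$. By Lemma 2, no non-zero polynomial is orthogonal in $L^2(\nu_{\xi_0})$ to all of them. So every linear functional on the polynomials of degree at most $2q$ is represented by a central function. In particular, there is a vector $\Psi$ of central functions with
$$
\nu_{\xi_0}\bigl((\Psi-h_{\xi_0})\,g\bigr)=0\qquad\text{for every polynomial }g\text{ of degree at most }2q .
$$
A derivative of order $k$ of a Gaussian density, with respect to its mean and covariance, is the density times a polynomial of degree at most $2k$. Taylor's theorem therefore gives
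$$
|\nu(\Psi-h_{\xi_0})|\le Cb^{\,q+1} \tag{8}
$$
for every Gaussian $\nu$ whose mean and covariance are within a sufficiently small distance $b$ of those of $\nu_{\xi_0}$.

Call a Gaussian law $\nu$ *good for $\xi$* if $\nu(h_\xi)=0$ and its mean and covariance are within $n^{-c_1}$ of those of $\nu_\xi$. For such a law,
$$
\nu(h_{\xi_0})=\nu(h_{\xi_0}-h_\xi)=\nu_\xi(h_{\xi_0})+O\bigl(n^{-c_1}|\xi-\xi_0|\bigr).
$$
Combine this with (8) and Lemma 1(d). There is $b_1>0$ such that every average $\bar\nu$ of laws that are good for $\xi$ satisfies
$$
\begin{aligned}
|\bar\nu(\Psi)|&\le C/n&&\text{if }\xi=\xi_0,\\
|\bar\nu(\Psi)|&\ge c|\xi-\xi_0|-C/n&&\text{if }|\xi-\xi_0|\le b_1.
\end{aligned}\tag{9}
$$

For $|\xi-\xi_0|\ge b_1$, Lemma 1(d) shows that $\nu_\xi\ne\nu_{\xi_0}$. Lemma 2 and compactness give a finite vector $\Psi'$ of central functions and $b_2>0$ such that, for all these $\xi$,
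$$
|\nu_\xi(\Psi')-\nu_{\xi_0}(\Psi')|\ge3b_2 . \tag{10}
$$
For every $\xi$, we also have $\bar\nu(\Psi')=\nu_\xi(\Psi')+O(n^{-c_1})$.

*Unvisited windows.* Partition $\mathbb Z^d$ into cubes of side $8L$. Let $D=O(\log n)$ be an integer bounding the duration of the probes for $\Psi$ and $\Psi'$. Put $\sigma_1=0$. Let $\sigma_{k+1}$ be the first time from $\sigma_k+D$ onwards at which the track touches a previously untouched cube.

At time $\sigma_k$, the touched nodes of the new cube belong to a single simplex. We can therefore choose an $\mathcal F_{\sigma_k}$-measurable node $z_k$ in that cube with
$$|z_k-r_{\sigma_k}|\le\ell,\qquad\operatorname{dist}(z_k+\Lambda,A_{\sigma_k})\ge L.$$

By time $T_n$, at least $n/(8L)^d$ cubes have been touched. Every first touch falls in some interval $[\sigma_k,\sigma_k+D)$, and each interval accounts for at most $(d+1)D$ cubes. Hence $\sigma_{J+1}\le T_n$ for $J=\lfloor n^{1-\varepsilon}\rfloor$ and large $n$, on every track.

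*The test.* Let $\bar W$ and $\bar W'$ be the averages over $k\le J$ of the probes for $\Psi$ and $\Psi'$ at $z_k$, started at $\sigma_k$, with $K=\lceil\log^2n\rceil$. Their bound is $H\le n^{\varepsilon/2}(\log n)^C$. Let $\nu_k$ be the law of $x_{z_k+\Lambda}$ given $\mathcal G_{\sigma_k}$, and let $\bar\nu$ be the average of these laws.

Except with probability $O(n^{-\infty})$, we have $|x_z|\le\log n$ for all $|z|\le2n^4$. Suppose also that $|r_t|\le n^4$ up to $T_n$. By Lemma 1, every $\nu_k$ is then good for $\xi$. In particular, it gives mass $O(n^{-\infty})$ to windows with a value exceeding $K$.

Now let $|\omega-\omega_0|\le n^{-1/2+4\varepsilon}$. By Lemma 3, the conditional mean of the $k$th probe given $\mathcal G_{\sigma_k}$ is $\nu_k(\Psi,\Psi')+O(Hn^{-1/2+4\varepsilon})$. The probe is $\mathcal G_{\sigma_{k+1}}$-measurable. Azuma's inequality therefore bounds the average deviation from these conditional means by $HJ^{-1/2}\log n$, except with probability $O(n^{-\infty})$. Thus
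$$
|\bar W-\bar\nu(\Psi)|+|\bar W'-\bar\nu(\Psi')|\le n^{-1/2+5\varepsilon}. \tag{11}
$$
Define
$$
B_n'=\Bigl\{\max_{t\le T_n}|r_t|\le n^4,\quad|\bar W|\le2n^{-1/2+5\varepsilon},\quad|\bar W'-\nu_{\xi_0}(\Psi')|\le b_2\Bigr\}.
$$
Under $\theta_0$, this event eventually occurs by Lemma 4(a), (9), (11) and the Borel–Cantelli lemma. Under the stated alternatives, (9)–(11) exclude it outside the exceptional events. ∎

#### Proof of Theorem 1

It suffices to prove the theorem with $7\varepsilon$ in place of $\varepsilon$. Define the *block* $(n,m)$ as the set of times $T$ with $R_T=n$ and $m\le T<2m$. Since $R_T\le(d+1)(T+1)$, Lemma 4(a) shows that every large $T$ lies in a block with admissible $m$. Each $n$ has $O(n)$ admissible values of $m$.

Fix a block with $n$ large, and put $B=B_{n,m}\cap B_n'$. This event is determined by the track at every time in the block. Almost surely, it occurs for all non-empty blocks with large $n$. For $T$ in the block, $\Theta\setminus\mathcal N_T$ is contained in
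$$
\Theta_{n,m}=\bigl\{\theta\in\Theta:\ |\omega-\omega_0|\ge2s_{n,m}m^{-1/2}\ \text{ or }\ |\xi-\xi_0|\ge2n^{-1/2+6\varepsilon}\bigr\}.
$$

Partition $\Theta$ into congruent boxes of volume $V$. Their sides $\delta_i$ are of order $m^{-1/2}$ in the $\omega$-coordinates and of order $1/n$ in the $\xi$-coordinates. Let $\Theta^+$ be the union of the boxes that meet $\Theta_{n,m}$. We claim that
$$
V^{-1}\int_{\Theta^+}\Pr\nolimits_\theta(B)^{1/2}\,d\theta=O(n^{-\infty}). \tag{12}
$$
Where $|\omega-\omega_0|\ge s_{n,m}m^{-1/2}$, Lemma 5 applies, and $V^{-1}$ is bounded by a power of $m$. The rest of $\Theta^+$ satisfies the conditions of Lemma 6. Its volume divided by $V$ is at most $Cs_{n,m}^{\dim\omega}n^{\dim\xi}$. This is bounded by a power of $n$, because $\log m\le C_1n$. This proves (12).

*Derivatives of the likelihood.* Let $\tau$ be a stopping time that either lies in the block or is infinite. For $\alpha\in\{0,1\}^{\dim\theta}$, write $\delta^\alpha=\prod_i\delta_i^{\alpha_i}$. Then
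$$
\mathbb E_\theta\Bigl[1_{\{\tau<\infty\}}\bigl|\delta^\alpha\,\partial^\alpha\mathcal L_\tau(\theta)/\mathcal L_\tau(\theta)\bigr|^2\Bigr]\le C. \tag{13}
$$
To see this, let $\mathcal L^c_T$ be the joint density of the track, the states and $x_{A_T}$. We have
$$\partial^\alpha\mathcal L_T/\mathcal L_T=\mathbb E_\theta\bigl(\partial^\alpha\mathcal L^c_T/\mathcal L^c_T\mid\mathcal F_T\bigr).$$
The ratio on the right is a sum of products of derivatives of $\log\mathcal L_T^c$. Their maxima over the block satisfy the following bounds in every $L^k$, $k<\infty$.

- First derivatives in $\omega$ are martingales. They are $O(\sqrt m)$ by the Burkholder–Davis–Gundy inequality.
- Higher derivatives in $\omega$ are sums of at most $2m$ terms with bounded moments. They are $O(m)$.
- Derivatives in $\xi$ are at most $C(n+|x_{A_T}-\mu_\xi|^2)$ by Assumption 1. They are $O(n)$ by Lemma 1(b).
- Mixed derivatives in $\omega$ and $\xi$ vanish.

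Jensen's inequality on each event $\{\tau=T\}$, followed by Hölder's inequality, gives (13).

*Part (i).* Applying the fundamental theorem of calculus in each coordinate of a box $\square$ gives
$$
\sup_\square\mathcal L_T\le V^{-1}\sum_\alpha\delta^\alpha\int_\square|\partial^\alpha\mathcal L_T(\theta)|\,d\theta .
$$
Let $\tau$ be the first time in the block at which $\sup_{\Theta_{n,m}}\mathcal L_T>n^{-a}\mathcal L_T(\theta_0)$. Sum the last display over the boxes in $\Theta^+$, integrate over the tracks in $\{\tau=T\}\cap B$, and sum over $T$. This gives
$$
\Pr\nolimits_{\theta_0}(\tau<\infty,B)\le n^aV^{-1}\sum_\alpha\int_{\Theta^+}\mathbb E_\theta\Bigl[1_{\{\tau<\infty\}\cap B}\,\bigl|\delta^\alpha\partial^\alpha\mathcal L_\tau/\mathcal L_\tau\bigr|\Bigr]d\theta .
$$
By the Cauchy–Schwarz inequality, (12) and (13), the right side is $O(n^{-\infty})$. Summing over blocks and applying the Borel–Cantelli lemma proves (i).

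*Part (ii).* Let $\tau$ now be the first time in the block at which $\int_{\Theta_{n,m}}\mathcal L_T\,d\theta>Vn^{-a}\mathcal L_T(\theta_0)$. The same change of measure and (12) give
$$
\Pr\nolimits_{\theta_0}(\tau<\infty,B)\le n^aV^{-1}\int_{\Theta_{n,m}}\Pr\nolimits_\theta(B)\,d\theta=O(n^{-\infty}).
$$

For the denominator of the posterior, take a box $\square_0\subset\Theta$ containing $\theta_0$, with sides $n^{-3}\delta_i$. Let $\tau'$ be the first time in the block at which the average of $\mathcal L_T$ over $\square_0$ is below $\mathcal L_T(\theta_0)/2$. The average of $\Pr_\theta(\tau'<\infty)$ over $\square_0$ is then at most half its value at $\theta_0$. By (13), this probability varies by at most $Cn^{-3}$ over $\square_0$. Hence $\Pr_{\theta_0}(\tau'<\infty)\le Cn^{-3}$.

Both bounds are summable over blocks. Almost surely, the posterior mass outside $\mathcal N_T$ is therefore eventually at most $Cn^{3\dim\theta-a}$, where $n=R_T$. Take $a>3\dim\theta$. ∎

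#### Proof of Theorem 2

Reveal, in addition to the track up to $T_n$, the states and $x_A$ for $A=A_{T_n}$. The likelihood ratio between two field parameters is then $f_\xi(x_A)/f_{\xi'}(x_A)$. Their Kullback–Leibler divergence is
$$
\mathrm{KL}(\xi,\xi')=\mathbb E_{\omega_0,\xi}\log\frac{f_\xi(x_A)}{f_{\xi'}(x_A)} .
$$
Since $|A|\le n+d$, Assumption 1 and Lemma 1(b) bound its second derivatives in $\xi'$ by $Cn$. The divergence is non-negative and vanishes at $\xi'=\xi$. For interior $\xi$, its gradient therefore vanishes there, and
$$\mathrm{KL}(\xi,\xi')\le Cn|\xi-\xi'|^2.$$

Let $\xi'$ be $\xi$ shifted by $2cn^{-1/2}$ in its first coordinate. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. The events $\{|\tilde\xi_n-\xi|<cn^{-1/2}\}$ and $\{|\tilde\xi_n-\xi'|<cn^{-1/2}\}$ are disjoint, so the two error probabilities sum to at least $1/2$. Integrate over the $\xi$ for which both points lie in $U$. The omitted volume tends to zero. ∎

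#### Remarks on the assumptions

**Remark 1 (Labels).** Condition 3(a) prevents two states from exchanging their step distributions within $\Theta$. The disjoint intervals in Section 3 are one way to fix the labels. Condition 3(d) requires that an intercept on a transition carrying a field be included in $\mu_\xi$, since it cannot be distinguished from the field mean.

**Remark 2 (Sparsity).** Exponential decay of conditional dependence makes the laws $\nu_k$ in Lemma 6 close to stationary. The optimal exponent uses more than this, namely the exact identity $\nu_k(h_\xi)=0$ on a window of fixed size. That identity comes from the finite range of $Q_\xi$. The proof therefore does not cover fractional Matérn models with dense precision matrices.
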